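\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\Bin}{\mathsf B}

\begin{document}

\title{Exact Lifting of One-Sample Survival Tests to an Unknown Reference Curve: The Sharp Sample Size for Smooth Hazard Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-sample survival tests treat the reference curve as known. Danzer, Feld, Faldum and Schmidt corrected the one-sample log-rank test for estimation of this curve and proposed to lift other single-arm methods to two samples. We determine how many patients it takes to lift all one-sample tests.

We construct a randomized map that turns the complete data of $n$ control and experimental patients into a single-arm trial of $m$ patients with a prescribed reference curve. Under the null hypothesis the output has exactly the single-arm null distribution. This holds for all sample sizes, all continuous survival distributions and arbitrary independent censoring in each group. Under alternatives the output carries the true hazard ratio, with vanishing total variation error, if $m/n$ has a positive limit below an explicit constant $R$. Here we assume comparable group sizes, a bounded time window on which hazards and censoring survival functions are continuous and positive, and a log hazard ratio that is H\"older continuous of order above $1/2$.

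The constant $R$ is the smaller of a Fisher information ratio and a Kullback--Leibler ratio. It cannot be increased, even if every test is lifted by a method of its own. At H\"older order $1/2$, no map works uniformly near the null hypothesis for any positive limit of $m/n$.
\end{abstract}

\section{Introduction}

A single-arm survival trial is analysed against a reference curve, most often with the one-sample log-rank test \cite{Breslow}. When the curve comes from a historic cohort, its sampling error inflates the type I error rate. Danzer, Feld, Faldum and Schmidt \cite{DFFS} remove this inflation asymptotically by inserting the Nelson--Aalen estimator and enlarging the variance. They present this as one instance of a general strategy for \emph{lifting} one-sample methods to two samples. Later work treats summary statistics of the control arm \cite{Feld} and parametric reference curves \cite{DS}.

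These corrections are derived for particular statistics, and they control the level only in the limit. Many other one-sample tests are of interest, for instance under non-proportional hazards \cite{NPH}. This raises two questions. Can all one-sample tests be lifted at once, with exactly their original type I error rate? How many patients are needed to preserve their power as well?

We answer both questions for smooth hazard ratios on a bounded time window. Our lifting converts the data, so that any one-sample test can be applied unchanged. A matching lower bound shows that the number of patients it delivers is asymptotically optimal. Suppose, for example, that censoring is equal and the planning assumptions are correct. Near the null hypothesis, $n_A$ controls and $n_B$ new patients are then worth $n_An_B/(n_A+n_B)$ patients with a known reference curve. This is what \cite{DFFS} achieves for the log-rank statistic alone. Away from the null hypothesis a second constraint appears, which is caused by exactness.

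For uncensored data, Bell and Doksum \cite{BD} obtained exact null distributions by replacing ranks with artificial order statistics. Under unequal censoring, studentized permutation tests are valid asymptotically \cite{Neuhaus}, and test martingales give particular tests with finite-sample validity \cite{terSchure,TM}. Conversion of data by randomization belongs to Le Cam's comparison of experiments \cite{LeCam}. Localization by a pilot sample and the smoothness threshold $1/2$ are familiar from asymptotic equivalence \cite{Nussbaum,GN,BZ}. For two simple hypotheses, one to be matched exactly and one approximately, the best conversion rate is known to be a ratio of Kullback--Leibler divergences \cite{BST,WW}. Our problem requires an exact match on a null hypothesis with three unknown functions, together with an approximate match on a nonparametric class of alternatives. To our knowledge, neither such a lifting nor its optimal size has been given before.

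Section 2 defines the problem and Section 3 gives the construction. Section 4 derives the attainable sample size, and Section 5 evaluates it under proportional hazards. Section 6 discusses limitations. Formal statements and proofs are collected in Appendix A.

\section{General Aspects}

\subsection{Notation}

There are $n_A$ control patients and $n_B$ experimental patients, with $n=n_A+n_B$. In limits we assume $n_x/n\to p_x\in(0,1)$ for $x=A,B$, and we put $\pi=p_B/p_A$. Study time is scaled to $[0,1]$, and observation ends at time $1$. All event and censoring times are independent, and patients within a group are identically distributed. Event times have continuous distributions, with survival function $S_x$ and cumulative hazard $\Lambda_x$. The censoring times have survival function $G_x(s)=P(C_{x,i}\ge s)$. We write $N_x(s)$ for the number of observed events and $Y_x(s)$ for the left-continuous number at risk. The null hypothesis is
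\[
H_0:\ S_A=S_B\ \text{ on }[0,1],
\]
with no restriction on $G_A$ and $G_B$.

Power is studied in \emph{scenarios} $\xi=(\lambda,\theta,G_A,G_B)$. All four functions are continuous on $[0,1]$, and $\lambda,G_A,G_B$ are positive. The hazards are $\lambda_A=\lambda$ and $\lambda_B=e^\theta\lambda$. The data have law $P_{n,\xi}$, and the limiting densities of observed events are
\[
f_x=p_x\,\lambda_x\,S_x\,G_x,\qquad x=A,B .
\]
A scenario is \emph{smooth} if $\theta$ is H\"older continuous of some order above $1/2$. We write $\xi_n\rightsquigarrow\xi$ if all four components converge uniformly and
\begin{equation}\label{holder}
|\theta_n(s)-\theta_n(t)|\le C|s-t|^\beta\quad\text{for all }n,s,t,
\end{equation}
for some $C<\infty$ and $\beta>1/2$. This covers fixed alternatives, contiguous alternatives and all rates in between.

Total variation distance is denoted by $\TV$. The rejection probability of a test $\phi$ under a law $P$ is denoted by $P\phi$. Integrals without limits are over $[0,1]$.

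\subsection{The Lifting Problem}

A single-arm design consists of a sample size $m$, a reference hazard $\lambda_*$ and a censoring survival function $G_*$. These are fixed without using the data, and $\lambda_*,G_*$ are continuous and positive on $[0,1]$. Let $Q_{m,\theta}$ be the law of $m$ independent patients with hazard $e^\theta\lambda_*$ and independent censoring according to $G_*$. Their potential censoring times may be included in the data. The density of observed events per patient is
\begin{equation}\label{fstar}
f_*(s)=e^{\theta(s)}\lambda_*(s)\,G_*(s)\exp\Big(-\int_0^se^\theta\lambda_*\Big).
\end{equation}
One-sample tests are designed for this model, in which the null law $Q_{m,0}$ is known.

A \emph{lifting} $\cL_n$ is a Markov kernel from the two-sample data to such single-arm data. We ask for two properties.
\begin{itemize}
\item It is \emph{exact} if $\cL_nP=Q_{m,0}$ for every law $P$ in $H_0$.
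\item A sequence of liftings is \emph{faithful} at a smooth scenario $\xi$ if
\[
\TV(\cL_nP_{n,\xi_n},\,Q_{m,\theta_n})\to0\qquad\text{whenever }\xi_n\rightsquigarrow\xi .
\]
\end{itemize}
A faithful lifting transfers the true hazard ratio to the prescribed reference curve. That curve need not equal the true control curve. The problem is to find the largest limit $r$ of $m/n$ that permits both properties.

\section{The Lifting Procedure}

\subsection{Motivation}

Put
\begin{equation}\label{info}
\begin{split}
v&=\frac{f_Af_B}{f_A+f_B},\qquad K_*=\int f_*\,(\theta-1+e^{-\theta}),\\
K&=\int\Big[f_B\,\theta+(f_A+f_B)\log\frac{f_A+e^{-\theta}f_B}{f_A+f_B}\Big].
\end{split}
\end{equation}
The Fisher information about $\theta(s)$ has density $nv(s)$ in the two-sample data and $mf_*(s)$ in the single-arm data. The respective Kullback--Leibler divergences from the null hypothesis are asymptotically $nK$ and $mK_*$. Randomization creates neither kind of information. This suggests the bounds
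\begin{equation}\label{R}
R_F=\inf_{0\le s\le1}\frac{v(s)}{f_*(s)},\qquad R_K=\frac K{K_*},\qquad R=\min(R_F,R_K),
\end{equation}
where $R_K=\infty$ if $\theta\equiv0$.

Three devices let us approach $R$. First, an event at time $s$ belongs to group $B$ with odds $e^{\theta(s)}Y_B(s)/Y_A(s)$ \cite{Cox}. Discarding a few events replaces the random factor $Y_B/Y_A$ by a planned number, much as subsampling shifts the odds in logistic regression \cite{FH}. The retained group labels are then coin tosses with no nuisance parameter. Second, a martingale coupling converts the resulting binomial counts into Poisson counts of smaller variance. Third, we accept the Poisson counts only if they contain no more evidence against $H_0$ than the coins. This last rule allows us to restore exactness.

\subsection{Construction and Significance Test}

Let $\ell=\lceil\log n\rceil$ and $\eta=n^{-1/4}\ell^{-4}$. Divide $(0,1]$ into $J_1=\lceil\sqrt n\,\ell^{-13}\rceil$ equal \emph{cells}. Refine these into $J_2=J_1\lceil n/(J_1\ell^8)\rceil$ equal \emph{bins} $I_k$. All intervals are open on the left and closed on the right. A subscript $k$ denotes the value of a step function on $I_k$.

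\paragraph{Step 1: Pilot sample.}
Use the first $\lfloor n_x/\ell\rfloor$ patients of each group to calculate, on each cell $I$,
\[
\hat f_x=\frac{\ell J_1}{n}\int_IdN_x,\qquad
\tilde\theta=\log\frac{\int_IY_A\,dN_B}{\int_IY_B\,dN_A},\qquad
\hat\theta=\tilde\theta\cdot\mathbf 1(|\tilde\theta|>\eta).
\]
If one of these integrals vanishes, return an independent draw from $Q_{m,0}$. Otherwise insert $\hat f_A,\hat f_B,\hat\theta$ into \eqref{fstar}--\eqref{R} to obtain $\hat f_*,\hat v,\hat K,\hat K_*,\hat R$. Set
\[
\gamma=(n\hat R/m)^{1/3},\qquad \hat o=e^{-\hat\theta}\hat f_B/\hat f_A,\qquad b=\gamma m\,e^{-\hat\theta}\hat f_*,\qquad
M_k=\Big\lceil\frac n\gamma\int_{I_k}(\hat f_A+\hat f_B)\Big\rceil .
\]
From now on $N_x$ and $Y_x$ refer to the remaining patients.

\paragraph{Step 2: Coins.}
Retain an event in group $A$ with probability $\min\{1,Y_B/(\hat oY_A)\}$, and an event in group $B$ with probability $\min\{1,\hat oY_A/Y_B\}$. Both are evaluated at the event time. Record the group labels of the first $M_k$ retained events in $I_k$. If there are too few, add independent labels with odds $\hat o_k$ for $B$. Let $D_k$ be the number of labels $B$.

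\paragraph{Step 3: Counts.}
For a vector $\vartheta$, let $\Bin_\vartheta$ be the law of independent binomial variables with $M_k$ trials and odds $e^{\vartheta_k}\hat o_k$. Let $\Pi_\vartheta$ be the law of independent Poisson variables with means $e^{\vartheta_k}\int_{I_k}b$. For each $k$, choose a coupling $(D',Z')$ of the $k$th marginals of $\Bin_{\hat\theta}$ and $\Pi_{\hat\theta}$ whose \emph{defect}
\begin{equation}\label{defect}
\big\|E[D'-ED'\mid Z']-(Z'-EZ')\big\|_4
\end{equation}
is within $\exp(-M_k^{1/4})$ of the infimum over all couplings. Let $\kappa$ be the product over $k$ of the conditional laws of $Z'$ given $D'$. Thus $\kappa\Bin_{\hat\theta}=\Pi_{\hat\theta}$. Draw $Z$ from $\kappa(D,\cdot)$.

\paragraph{Step 4: Comparison of evidence.}
Keep $Z$ if
\begin{equation}\label{accept}
\frac{\Bin_{\hat\theta}(D)}{\Bin_0(D)}\ \ge\ \frac{\Pi_{\hat\theta}(Z)}{\Pi_0(Z)} .
\end{equation}
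Otherwise replace it by a draw from the law proportional to $\Pi_0-\mathsf A$, where
\[
\mathsf A(z)=\sum_d\Bin_0(d)\,\kappa(d,z)\,\mathbf 1\big((d,z)\text{ satisfies \eqref{accept}}\big).
\]
Inequality \eqref{dom} in Appendix A shows that $\mathsf A\le\Pi_0$.

\paragraph{Step 5: Patients.}
Place $Z_k$ independent points in $I_k$, with density proportional to $b$. Give $m$ new patients independent censoring times from $G_*$, and let $Y_*$ be their number at risk. Now run through time and thin the points \cite{Ogata}: a point at $s$ becomes an event with probability $\min\{1,Y_*(s)\lambda_*(s)/b(s)\}$. Generate further events at rate $(Y_*\lambda_*-b)^+$. Assign each event to a uniformly chosen patient at risk.

\medskip
Step 1 has finitely many possible results, so the choice of couplings raises no question of measurability. To lift a one-sample test $\psi$, apply it to the output of Step 5. By Theorem 1 (see Appendix A), the type I error rate equals $Q_{m,0}\psi$ throughout $H_0$. At a smooth scenario with $m/n\to r\in(0,R)$, the power is $Q_{m,\theta}\psi+o(1)$, uniformly over all tests $\psi$.

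\section{Sample Size Calculation}

By Theorems 1 and 2, the largest single-arm trial that can be obtained exactly and faithfully at a smooth scenario has size
\[
m\approx n\cdot\min(R_F,R_K).
\]
Precisely, every smaller positive limit of $m/n$ is attained and no larger one is. Without exactness the threshold is $R_F$. The lower bound also applies to methods that treat each test separately, such as variance corrections.

Suppose that the design describes the new trial correctly, so that $\lambda_*=\lambda$ and $G_*=G_B$. The lifting is not told that this is so. Then $f_B=p_Bf_*$, the attainable fraction $m/n_B$ is $R/p_B$, and
\begin{equation}\label{share}
\frac{R_F}{p_B}=\Big(1+\pi\max_{0\le s\le1}\frac{e^{\theta(s)}S_B(s)G_B(s)}{S_A(s)G_A(s)}\Big)^{-1}.
\end{equation}
If $\theta\equiv0$ and the controls are followed at least as long as the new patients ($G_A\ge G_B$), this gives
\[
m\approx\frac{n_B}{1+\pi}\approx\frac{n_An_B}{n_A+n_B}.
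\]
Under equal censoring, integration by parts reduces the variance in the sample size formula of \cite{DFFS} to $1+\pi$ times the classical variance. The loss of patients incurred there for one statistic therefore suffices for all one-sample tests, with exact level. No smaller loss does.

The same number applies under any unequal censoring if the design is matched to it. Take $\theta\equiv0$, $\lambda_*=\lambda$ and $G_*=G_AG_B/(p_AG_A+p_BG_B)$. Then $v=p_Ap_Bf_*$ at every time, and $R=p_Ap_B$.

Smoothness cannot be replaced by a constant factor in sample size. By Theorem 3, if $\beta=1/2$ is allowed in \eqref{holder}, no lifting is faithful at a null scenario for any $r>0$.

\section{Example: Proportional Hazards}

Let $\lambda_*=\lambda$, $G_*=G_A=G_B$ and $e^\theta\equiv\omega<1$. Write $S=S_A(1)$ for the control survival rate at the end of the window. Formula \eqref{share} becomes $R_F/p_B=(1+\pi\omega S^{\omega-1})^{-1}$. Table 1 shows some values.

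\begin{table}[ht]
\centering
\caption{Largest fraction $m/n_B$ for faithful liftings at $\omega=1/2$, when exactness is not required}
\begin{tabular}{c|cccc}
\hline
&$S\to1$&$S=0.5$&$S=0.1$&$S=0.01$\\ \hline
$\pi=1$&0.667&0.586&0.387&0.167\\
$\pi=1/10$&0.952&0.934&0.863&0.667\\ \hline
\end{tabular}
\end{table}

Either constraint in \eqref{R} can be the binding one. For rare events, $S\to1$, we obtain
\[
\frac{R_K}{p_B}\to\frac{\log\omega+\frac{1+\pi\omega}{\pi\omega}\log\frac{1+\pi}{1+\pi\omega}}{\log\omega-1+1/\omega}.
\]
At $\omega=1/2$ this is $0.554$ for $\pi=1$ and $0.925$ for $\pi=1/10$. Both values are below the first column of Table 1, so exactness costs patients at this alternative.

As $S\to0$ with no censoring before time $1$, the ratio $R_K$ has a positive limit while $R_F\to0$. Hence no fixed ratio of controls to new patients replaces a known reference curve for all tests and all lengths of follow-up. This complements the recommendation in \cite{DFFS}, made for the level of the uncorrected log-rank test, of a tenfold control cohort together with limited follow-up.

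\section{Discussion}

For a single endpoint and smooth hazard ratios on a bounded window, every one-sample test can be lifted with exact level and asymptotically unchanged power. Formula \eqref{R} gives the cost. Near the null hypothesis exactness is free to first order, while at fixed alternatives it may reduce the attainable size. The tests that force this reduction have exponentially small levels. A particular test can of course be cheaper to lift than the class of all tests.

The construction serves as a benchmark. It is randomized, and its tuning constants were chosen for the proof, so we make no claim about its power in small trials. It also needs the complete data. It therefore does not provide the real-time adaptations based on several endpoints that are envisaged in \cite{DFFS}. We have not treated tied event times or the boundary case $r=R$. Finally, $H_0$ expresses the absence of a treatment effect only if the two cohorts are otherwise comparable.

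\section*{Appendix A: Proof of Distributional Properties and Lower Bounds}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Positive constants $c,C$ may change from line to line. Besides the likelihood formula for counting processes \cite{ABGK}, we use three standard results.
\begin{itemize}
\item[(B)] A martingale $W$ with $W(0)=0$, jumps bounded by $1$ and predictable variation at most $u$ satisfies $P(|W(1)|\ge x)\le2\exp\{-x^2/(2u+2x)\}$ \cite{vdG}.
\item[(DKW)] The empirical distribution function of $k$ independent, identically distributed variables has uniform error above $x$ with probability at most $2e^{-2kx^2}$ \cite{Massart}.
\item[(S)] If $U,V$ are integrable, $EU=EV$, and $E(V-x)^+\le E(U-x)^+$ for all real $x$, then some coupling satisfies $E[U\mid V]=V$ \cite{Strassen}.
\end{itemize}

\noindent\textbf{Theorem 1.}
\textit{The lifting of Section 3.2 is exact for all $n_A,n_B,m\ge1$. If $m/n\to r>0$, it is faithful at every smooth scenario with $r<R$. If Step 4 is omitted and $\hat R$ is replaced by $\hat R_F$, it is faithful at every smooth scenario with $r<R_F$.}

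\medskip
\textsc{Proof.} We condition on the pilot sample throughout.

\emph{Exactness.} Under $H_0$ we have $D\sim\Bin_0$ by Lemma 2. By \eqref{accept},
\begin{equation}\label{dom}
\mathsf A(z)\le\frac{\Pi_0(z)}{\Pi_{\hat\theta}(z)}\sum_d\Bin_{\hat\theta}(d)\,\kappa(d,z)=\Pi_0(z).
\end{equation}
The total mass of $\Pi_0-\mathsf A$ equals the probability of replacement under $\Bin_0$. If this mass is zero, replacement never occurs, because $\Bin_0$ has full support. In either case the counts after Step 4 have law $\mathsf A+(\Pi_0-\mathsf A)=\Pi_0$. The points of Step 5 thus form a Poisson process with intensity $b$.

If these points are Poisson with intensity $e^gb$ for some function $g$, the events of Step 5 have total intensity
\begin{equation}\label{intensity}
e^g\min(Y_*\lambda_*,b)+(Y_*\lambda_*-b)^+,
\end{equation}
shared equally among the patients at risk. For $g=0$ this is $Y_*\lambda_*$, so the output has law $Q_{m,0}$.

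\emph{Faithfulness.} Let $\xi_n\rightsquigarrow\xi$ and $r<R$. It suffices to treat an arbitrary sequence of pilot samples from the events of Lemma 1. Along it, $\gamma$ has a finite limit above $1$. Let $\bar\theta_k$ be the mean of $\theta_n$ on $I_k$. For large $n$, Lemma 1 gives
\begin{equation}\label{close}
|\bar\theta_k-\hat\theta_k|\le2\eta\ \text{ for all }k,\qquad
|\bar\theta_k-\hat\theta_k|\le C|\hat\theta_k|/\ell\ \text{ if }\hat\theta_k\ne0 .
\end{equation}
By Lemma 2, the law of $D$ is within $o(1)$ of $\Bin_{\bar\theta}$ in total variation. We follow this law through the remaining steps.

\emph{Step 3.} Let $\sigma_k^2$ and $\mu_k$ be the variances of the $k$th marginals of $\Bin_{\hat\theta}$ and $\Pi_{\hat\theta}$. Since $n\hat v\ge\gamma^3m\hat f_*$,
\[
\sigma_k^2\ge\frac n\gamma\int_{I_k}\hat v\ge\gamma^2m\int_{I_k}\hat f_*=\gamma\mu_k .
\]
Both $M_k$ and $\mu_k$ are of exact order $\ell^8$, uniformly in $k$. The success probabilities stay away from $0$ and $1$. Lemma 3 therefore applies with $h=\bar\theta_k-\hat\theta_k$. The squared Hellinger distance $H^2$ is subadditive over products, so
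\[
H^2(\kappa\Bin_{\bar\theta},\Pi_{\bar\theta})\le CJ_2\big(\ell^{16}\eta^4+e^{-c\ell^2}\big)=O(\ell^{-8}).
\]
Hence the law of $Z$ before Step 4 is within $o(1)$ of $\Pi_{\bar\theta}$.

\emph{Step 4.} If $\hat\theta\equiv0$, both sides of \eqref{accept} equal $1$. Otherwise $|\hat\theta|>\eta$ on a whole cell, and
\[
t_n:=n\int\hat\theta^2\ge n\eta^2/J_1\ge c\,\ell^5\to\infty .
\]
The logarithm of the left side of \eqref{accept} equals
\[
\mathrm{KL}(\Bin_{\hat\theta}\,\|\,\Bin_0)+\sum_k\hat\theta_k\,(D_k-E_{\hat\theta}D_k).
\]
Under $\Bin_{\bar\theta}$ the sum has variance $O(t_n)$, and its mean is $O(t_n/\ell)$ by \eqref{close}. It is therefore $o_P(t_n)$. In the same way, the logarithm of the right side is $\mathrm{KL}(\Pi_{\hat\theta}\,\|\,\Pi_0)+o_P(t_n)$ under $\Pi_{\bar\theta}$. Both statements transfer to the actual laws of $D$ and $Z$.

By \eqref{info}, the first divergence is at least $n\hat K/\gamma$ and the second equals $\gamma m\hat K_*$. As $n\hat K\ge\gamma^3m\hat K_*$, their difference is at least
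\[
(\gamma^2-\gamma)\,m\hat K_*\ge c\,t_n .
\]
Thus $Z$ is kept with probability tending to one.

\emph{Step 5.} Counts with law $\Pi_{\bar\theta}$ give a Poisson process with intensity $e^{\bar\theta}b$. Its Kullback--Leibler divergence from the process with intensity $e^{\theta_n}b$ is $O(nJ_2^{-2\beta})$. This tends to zero because $\beta>1/2$. We may therefore use \eqref{intensity} with $g=\theta_n$. The resulting likelihood agrees with that of $Q_{m,\theta_n}$ on all paths with $Y_*\lambda_*\le b$ throughout $(0,1]$. Under $Q_{m,\theta_n}$, (DKW) gives $Y_*\lambda_*/m\to e^{-\theta}f_*$ uniformly in probability. On the other hand, $b/m\to(\lim\gamma)\,e^{-\theta}f_*$ uniformly. These paths thus have probability tending to one, which proves faithfulness.

The inequality $\hat R\le\hat R_K$ was used only for Step 4. This gives the last assertion. \hfill$\Box$

\bigskip
\noindent\textbf{Theorem 2.}
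\textit{Let $\xi$ be a smooth scenario and $m/n\to r\in(0,\infty)$.
\begin{itemize}
\item[(a)] If $r>R_F$, there are one-sample tests $\psi_n$ such that no two-sample tests $\phi_n$ satisfy $P_{n,\xi_n}\phi_n-Q_{m,\theta_n}\psi_n\to0$ for all $\xi_n\rightsquigarrow\xi$.
\item[(b)] If $r>R_K$, there are one-sample tests $\psi_n$ with $Q_{m,\theta}\psi_n\to1$ such that all two-sample tests $\phi_n$ with $\sup_{P\in H_0}P\phi_n\le Q_{m,0}\psi_n$ satisfy $P_{n,\xi}\phi_n\to0$.
\end{itemize}
In particular, no lifting is faithful at $\xi$ if $r>R_F$, and no exact lifting is faithful at $\xi$ if $r>R$.}

\medskip
\textsc{Proof.} Consider a patient with observed time $X$ and event indicator $\delta$. Changing the hazard from $\lambda'$ to $e^g\lambda'$ contributes
\begin{equation}\label{llr}
\delta\,g(X)-\int_0^X(e^g-1)\lambda'
\end{equation}
to the log-likelihood ratio.

(a) By continuity, $rf_*>v$ on an interval. Choose a nonzero Lipschitz function $h$ supported there, so that $\sigma_*^2:=r\int h^2f_*$ exceeds $\sigma^2:=\int h^2v$. Put $w=f_B/(f_A+f_B)$ and define $\xi_n\rightsquigarrow\xi$ by
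\[
\theta_n=\theta+h/\sqrt n,\qquad\lambda_n=\lambda\,e^{-wh/\sqrt n},
\]
with unchanged censoring. We have $w^2f_A+(1-w)^2f_B=v$. By \eqref{llr} and the central limit theorem, $\log(dP_{n,\xi_n}/dP_{n,\xi})$ converges under $P_{n,\xi}$ to $\mathcal N(-\sigma^2/2,\sigma^2)$. The same holds for $Q_{m,\theta_n}$ and $Q_{m,\theta}$, with $\sigma_*$ in place of $\sigma$.

Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha)$. Let $\psi_n$ be the most powerful level $\alpha$ test of $Q_{m,\theta}$ against $Q_{m,\theta_n}$. Its power tends to $\Phi(\sigma_*-z)$. If $P_{n,\xi}\phi_n\to\alpha$, the Neyman--Pearson lemma gives $\limsup P_{n,\xi_n}\phi_n\le\Phi(\sigma-z)$, which is smaller. So $\phi_n$ cannot match $\psi_n$ along both the constant sequence and $\xi_n$.

(b) Choose $\varepsilon>0$ with $r(K_*-\varepsilon)>K+\varepsilon$. Let $\psi_n$ reject if $dQ_{m,\theta}/dQ_{m,0}\ge e^{m(K_*-\varepsilon)}$. Then $Q_{m,0}\psi_n\le e^{-m(K_*-\varepsilon)}$ by Markov's inequality, and $Q_{m,\theta}\psi_n\to1$ by the law of large numbers.

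Let $\bar P_n\in H_0$ have the censoring distributions of $\xi$ and the common hazard
\[
\bar\lambda=\lambda\,\frac{f_A+f_B}{f_A+e^{-\theta}f_B}.
\]
By \eqref{llr}, under $P_{n,\xi}$ we have in probability
\[
\frac1n\log\frac{dP_{n,\xi}}{d\bar P_n}\to\sum_{x=A,B}\int f_x\Big(\log\frac{\lambda_x}{\bar\lambda}-1+\frac{\bar\lambda}{\lambda_x}\Big)=K .
\]
Consequently
\[
P_{n,\xi}\phi_n\le e^{n(K+\varepsilon)}\bar P_n\phi_n+o(1)\le e^{n(K+\varepsilon)-m(K_*-\varepsilon)}+o(1)\to0 .
\]
For the final assertion, let $\phi_n$ apply $\psi_n$ to the output of the lifting. \hfill$\Box$

\bigskip
\noindent\textbf{Theorem 3.}
\textit{Let $\xi$ be a scenario with $\theta\equiv0$, let $m/n\to r\in(0,\infty)$, and let $\varepsilon>0$. For any liftings $\cL_n$, exact or not, there are scenarios $\xi_n$ that converge uniformly to $\xi$, satisfy \eqref{holder} with $\beta=1/2$ and some $C<\infty$, and have}
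\[
\liminf_{n\to\infty}\TV(\cL_nP_{n,\xi_n},Q_{m,\theta_n})\ge1-\varepsilon .
\]

\textsc{Proof.} We split a rough log hazard ratio between the two groups. A real event then informs about one of the two parts, whereas a single-arm event informs about both.

Fix a large integer $L$. Constants denoted by $C$ in this proof do not depend on $L$. Put $a=L/\sqrt n$ and divide $[0,1]$ into $Ln$ equal intervals. On interval $k$, let $\varphi_k$ be the trapezoid that vanishes at the ends and equals $1$ on the middle three quarters. Draw independent uniform signs $e_{A,k},e_{B,k}$ and set, on this interval,
\[
\lambda_A=\lambda\exp(-a\,e_{A,k}\varphi_k),\qquad\lambda_B=\lambda\exp(a\,e_{B,k}\varphi_k).
\]
Censoring is unchanged. Then $\theta_n=a\zeta_k\varphi_k$ with $\zeta_k=e_{A,k}+e_{B,k}$. For all choices of signs these scenarios converge uniformly to $\xi$, and
\[
|\theta_n(s)-\theta_n(t)|\le Ca\min(1,Ln|s-t|)\le CL^{3/2}|s-t|^{1/2}.
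\]

Given single-arm data, let $\cK$ be the set of intervals that contain an event, and put
\[
W=a^{-1}\sum_{k\in\cK}\zeta_k-|\cK| .
\]
We compare two joint laws of the signs and the single-arm data. Below, $\Delta$ stands for nonnegative variables with $E\Delta\le(C/L+o(1))n$. Event densities are bounded, so the number of pairs of events sharing an interval is such a variable, both under $P_{n,\xi_n}$ and under $Q_{m,\theta_n}$.

\emph{Data produced by $\cL_n$.} The two-sample likelihood factorizes over groups and intervals. The signs are therefore independent given the two-sample data, and further conditioning on the output changes nothing. Let $d_{x,k}$ count the events of group $x$ in interval $k$. By \eqref{llr}, the posterior log odds of $e_{x,k}$ are at most $2a(d_{x,k}+C/L)$ in absolute value. Hence
\[
E[\zeta_k\mid\text{data}]\le a\,(d_{A,k}+d_{B,k}+C/L).
\]
We use $d\le1+\binom d2$ for $d=d_{A,k}+d_{B,k}$, and $|\cK|\le m$. The conditional standard deviation of $W$ is at most $2\sqrt m/a\le Cn/L$. Together these give $W\le\Delta$.

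\emph{Data drawn from $Q_{m,\theta_n}$.} The $\zeta_k$ are again independent given the data. Let $u_k$ be the sum of $\varphi_k$ over the events in interval $k$. The likelihood of $\zeta_k$ is proportional to $e^{a\zeta_ku_k}(1+O(a/L))$, so
\[
E[\zeta_k\mid\text{data}]=2\tanh(au_k)+O(a/L).
\]
Put $d_*=\int f_*>0$, evaluated at $\theta\equiv0$. The number of events is $md_*+o(n)$ in mean. The number on the plateaus of the trapezoids is $\frac34md_*+o(n)$ in mean. Thus $|\cK|\le md_*+\Delta$, and at least $\frac34md_*-\Delta$ intervals have $u_k\ge1$. With the same bound on the conditional standard deviation, we obtain $W\ge\frac12md_*-\Delta$.

By Markov's inequality, the probabilities of $\{W>md_*/4\}$ under the two joint laws differ by at least $1-C/L-o(1)$. The total variation distance of these laws is the average over the signs of $\TV(\cL_nP_{n,\xi_n},Q_{m,\theta_n})$. Choose $L$ large, and for each $n$ choose signs that attain at least this average. \hfill$\Box$

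\bigskip
\noindent\textbf{Lemma 1.}
\textit{Let $\xi_n\rightsquigarrow\xi$. There are events, determined by the pilot sample and with probability tending to one, on which Step 1 does not stop and, uniformly,}
\[
\|\hat f_x-f_x\|_\infty\to0,\qquad\|\tilde\theta-\theta_n\|_\infty\le C\eta/\ell,\qquad\hat R_F\to R_F,\qquad\hat R\to R .
\]

\textsc{Proof.} Write $\bar Y_x=\ell Y_x/n\le1$ for the scaled pilot risk sets. By (DKW), $\bar Y_x\to p_xS_xG_x$ uniformly in probability, and the limit is positive. Put $u=n/(\ell J_1)\sim\sqrt n\,\ell^{12}$. On a cell $I$ consider
\[
\int_IdN_A,\qquad\int_IdN_B,\qquad\int_I\bar Y_A\,dN_B,\qquad\int_I\bar Y_B\,dN_A .
\]
Their martingale parts have jumps bounded by $1$ and predictable variation at most $Cu$. By (B), they are at most $\ell\sqrt u$ in absolute value on all cells, except with probability $O(J_1e^{-c\ell^2})$.

The first two compensators equal $u(f_x+o_P(1))$, uniformly over cells and their points. This proves the assertion on $\hat f_x$. The other two compensators are
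\[
\frac n\ell\int_I\bar Y_A\bar Y_B\,e^{\theta_n}\lambda_n\qquad\text{and}\qquad\frac n\ell\int_I\bar Y_A\bar Y_B\,\lambda_n .
\]
With probability tending to one, both exceed $cu$ on every cell. The logarithm of their ratio lies in the range of $\theta_n$ on $I$. Hence
\[
\|\tilde\theta-\theta_n\|_\infty\le C(\ell/\sqrt u+J_1^{-\beta})\le C\eta/\ell,
\]
where we used $\beta>1/2$. In particular $\hat\theta\to\theta$ uniformly, and $\hat R_F\to R_F$.

If $\theta\not\equiv0$, then $K_*>0$ and $\hat R_K\to R_K$. If $\theta\equiv0$, Taylor expansion of \eqref{info} gives
\[
\hat K=\big(\tfrac12+o(1)\big)\int\hat v\,\hat\theta^2,\qquad\hat K_*=\big(\tfrac12+o(1)\big)\int\hat f_*\,\hat\theta^2 .
\]
Thus $\hat R_K\ge(1-o(1))\hat R_F$, and $\hat R\to R_F=R$. \hfill$\Box$

\bigskip
\noindent\textbf{Lemma 2.}
\textit{Condition on a pilot sample for which Step 1 does not stop. Under $H_0$, the vector $D$ has law $\Bin_0$. If $\xi_n\rightsquigarrow\xi$, the pilot samples lie in the events of Lemma 1, and $\gamma$ has a finite limit above $1$, then the total variation distance between the law of $D$ and $\Bin_{\bar\theta}$ tends to zero.}

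\medskip
\textsc{Proof.} Put $\widetilde Y=\min(Y_A,Y_B/\hat o)$. The retained events of groups $A$ and $B$ have compensators
\[
\int_0^s\widetilde Y\,d\Lambda_A\qquad\text{and}\qquad\int_0^s\hat o\,e^{\theta_n}\widetilde Y\,d\Lambda_A,
\]
with $\theta_n=0$ under $H_0$. Reveal any added labels at the end of their bin. Fix $k,j$ and values for all labels that precede label $j$ of bin $k$. Consider the predictable indicator that $s\in I_k$, that exactly $j-1$ events have been retained in $I_k$ before $s$, and that the preceding labels have the fixed values. Integrate it against both counting processes and take expectations. This shows that label $j$, given the preceding labels and given that it comes from a real event, has odds between $\hat o_k\inf_{I_k}e^{\theta_n}$ and $\hat o_k\sup_{I_k}e^{\theta_n}$. Under $H_0$, real and added labels thus all have conditional odds $\hat o_k$. This proves the first assertion.

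For the second, (DKW) and Lemma 1 show that the total intensity of retained events is $n(f_A+f_B)(1+o_P(1))$, uniformly in time. With probability tending to one, its integral over every $I_k$ exceeds $M_k$ by at least $c\ell^8$. By (B), the probability that any label has to be added is at most $o(1)+2J_2e^{-c\ell^8}\to0$.

We may therefore change the odds of added labels to $\hat o_ke^{\bar\theta_k}$, at a cost of $o(1)$ in total variation. Each of the $O(n)$ labels then has conditional log odds within $CJ_2^{-\beta}$ of $\log\hat o_k+\bar\theta_k$. By the chain rule, the Kullback--Leibler divergence from independent labels with these log odds is $O(nJ_2^{-2\beta})\to0$. Pinsker's inequality completes the proof. \hfill$\Box$

\bigskip
\noindent\textbf{Lemma 3.}
\textit{Fix $\varepsilon\in(0,1/2)$. Let $D$ be binomial with $M$ trials and success probability $w\in[\varepsilon,1-\varepsilon]$, and put $\sigma^2=Mw(1-w)$. Let $Z$ be Poisson with mean $\mu\in[\varepsilon M,(1-\varepsilon)\sigma^2]$. For $M\ge M_0(\varepsilon)$ the following holds.
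\begin{itemize}
\item[(a)] Some coupling of $D$ and $Z$ has defect \eqref{defect} at most $\exp(-M^{1/4})$.
\item[(b)] Let $\kappa$ be the conditional law of $Z$ given $D$ in a coupling with defect at most $2\exp(-M^{1/4})$. Let $\Bin^h$ and $\Pi^h$ be the laws obtained by multiplying the binomial odds and the Poisson mean by $e^h$. If $Mh^2\le1$, then
\[
H^2(\kappa\Bin^h,\Pi^h)\le C(\varepsilon)\big(M^2h^4+\exp(-M^{1/4})\big).
\]
\end{itemize}}

\textsc{Proof.} (a) Put
\[
U=\frac{D-Mw}\sigma,\qquad Z^\circ=(Z-\mu)\,\mathbf 1(|Z-\mu|\le M^{9/14}),\qquad V=\frac{Z^\circ-EZ^\circ}\sigma .
\]
Then $|V|\le CM^{1/7}$, and (B) gives $\|\sigma V-(Z-\mu)\|_4\le\exp(-cM^{2/7})$ for large $M$. For $1\le x\le CM^{1/7}$ and either sign,
\[
P(\pm V>x)\le2e^{-x^2/(2-\varepsilon)},\qquad P(\pm U>x)\ge c\,e^{-(x+1)^2/2}.
\]
The first bound follows from (B) and $\mu\le(1-\varepsilon)\sigma^2$. The second follows by summing the bound $P(D=j)\ge c\,\sigma^{-1}\exp\{-(j-Mw)^2/(2\sigma^2)\}$, which Stirling's formula gives for $|j-Mw|\le M^{2/3}$. So there is $x_0=x_0(\varepsilon)$ with $P(\pm V>x)\le P(\pm U>x)$ for all $x\ge x_0$. Integration gives
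\begin{equation}\label{stoploss}
E(\pm V-x)^+\le E(\pm U-x)^+
\end{equation}
for $x\ge x_0$.

For $0\le x\le x_0$ we use the central limit theorem and the bounded second moments. With $\Gamma$ standard normal, the two sides of \eqref{stoploss} differ by $o(1)$ from $E(\sqrt\mu\,\Gamma/\sigma-x)^+$ and $E(\Gamma-x)^+$, uniformly in $x,w,\mu$. Since $\mu/\sigma^2\le1-\varepsilon$, the latter exceeds the former by a constant depending only on $\varepsilon$. Thus \eqref{stoploss} holds for all $x\ge0$ when $M$ is large.

As $EU=EV=0$, the two signs together give the hypothesis of (S). Take a coupling with $E[U\mid V]=V$. Draw $Z$, compute $V$, and draw $U$ from its conditional law given $V$. Then $E[D-Mw\mid Z]=\sigma V$. Since $2/7>1/4$, this proves (a).

(b) Let $\rho_1=d\Bin^h/d\Bin^0(D)$ and $\rho_2=d\Pi^h/d\Pi^0(Z)$. These are $e^{h(D-Mw)}$ and $e^{h(Z-\mu)}$, divided by their means, which are $1+O(Mh^2)$. The variables $(D-Mw)/\sqrt M$ and $(Z-\mu)/\sqrt M$ have bounded exponential moments of every fixed order. Hence $\|1/\rho_2\|_2\le C$, and $|e^x-1-x|\le x^2e^{|x|}$ gives
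\[
\|\rho_1-1-h(D-Mw)\|_4+\|\rho_2-1-h(Z-\mu)\|_4\le CMh^2 .
\]
The density of $\kappa\Bin^h$ with respect to $\Pi^0$ is $\bar\rho_1=E[\rho_1\mid Z]$. Conditional expectation contracts the $L^4$ norm, so the bound on the defect yields $\|\bar\rho_1-\rho_2\|_4\le CMh^2+2|h|\exp(-M^{1/4})$. Finally,
\[
H^2(\kappa\Bin^h,\Pi^h)=E\big(\sqrt{\bar\rho_1}-\sqrt{\rho_2}\big)^2\le E\,\frac{(\bar\rho_1-\rho_2)^2}{\rho_2}\le\|\bar\rho_1-\rho_2\|_4^2\,\|1/\rho_2\|_2,
\]
which proves (b). \hfill$\Box$

\end{document}
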